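\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\setlist[enumerate]{leftmargin=2.3em,itemsep=2pt,topsep=4pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\transpose}{\mathsf{T}}

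\title{A Short Proof of Boundary KKT Convergence of Mirror Descent
through Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding and Toh proved that, under definability assumptions, nonconvex mirror
descent has finite length in reparameterized variables and converges to a
Karush--Kuhn--Tucker (KKT) point, possibly on the boundary. Their proof, like
the independent ones of Chen, Fan, and So, must control how much the Hessian of
the kernel changes during one step. We give a short proof that needs no such
control. Consecutive iterates are joined by a curve that satisfies the
dissipation inequality of a gradient flow, with constants that come from
relative smoothness alone. \L{}ojasiewicz's argument for curves then gives the
theorem. The proof uses no multiplier bound, circuit decomposition, or
relative-error estimate, and it shows that the curvature hypothesis on the
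kernel can be deleted.
\end{abstract}

\section{Introduction}

Our subject is the linearly constrained, possibly nonconvex problem
\begin{equation}\label{eq:problem}
 \min_{x\in X}f(x),\qquad X:=\{x\in\overline C:Ax=b\},
\end{equation}
where \(C=\prod_{i=1}^nI_i\) is a product of open intervals,
\(X^\circ:=X\cap C\) is nonempty, and \(f\) is \(C^1\) near \(X\). Then
\(X^\circ\) is dense in \(X\), and the normal cones satisfy
\(N_X=N_{\overline C}+\range(A^\transpose)\) on \(X\)
\cite[Corollary~23.8.1]{Rockafellar}. Thus the KKT condition
\(0\in\nabla f(x_\star)+\range(A^\transpose)+N_{\overline C}(x_\star)\) at a
point \(x_\star\in X\) amounts to
\begin{equation}\label{eq:KKT}
 \ip{\nabla f(x_\star)}{w-x_\star}\geq0\qquad\text{for all }w\in X^\circ.
\end{equation}

\begin{definition}[Legendre kernel and Bregman divergence]
A closed proper convex function \(\phi\) with
\(\operatorname{int}\dom\phi=C\) is a Legendre kernel on \(C\) if it is
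differentiable and strictly convex on \(C\), and \(\norm{\nabla\phi}\to\infty\)
at each boundary point of \(C\). Its Bregman divergence is
\(D_\phi(y,x):=\phi(y)-\phi(x)-\ip{\nabla\phi(x)}{y-x}\), where \(x\in C\).
\end{definition}

Throughout, \(\phi(x)=\sum_ih_i(x_i)\), where \(h_i\) is a Legendre kernel on
\(I_i\) of class \(C^2\) with \(h_i''>0\). Given \(x_0\in X^\circ\) and stepsizes
\(\alpha_k>0\), mirror descent is the iteration
\begin{equation}\label{eq:md}
 x_{k+1}=T_{\alpha_k}(x_k),\qquad
 T_\alpha(x):=\arg\min_{y\in X}
 \bigl\{\alpha\ip{\nabla f(x)}{y-x}+D_\phi(y,x)\bigr\}.
\end{equation}
Ding and Toh \cite[Theorem~4.1]{DT} showed that \(x_k\) converges to a KKT
point when \(f\) is relatively smooth and definable, the kernel satisfies an
extension condition and a curvature condition, and the stepsizes are small
and nonsummable. We give a simpler proof of their theorem.

\subsection{Challenges in discrete time}

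\noindent\textbf{The flow.}
The continuous counterpart of \eqref{eq:md} is the gradient flow of \(f\) in the
metric \(\nabla^2\phi\) \cite{ABB}. A coordinatewise change of variables
\(z=S(x)\) makes this metric Euclidean. If \(S\) is bounded and definable, the
Kurdyka--\L{}ojasiewicz (KL) inequality in the variable \(z\) bounds the length
of a trajectory in the classical way \cite{CFS,DT}.

\medskip
\noindent\textbf{The iterates.}
The proofs for the sequence in \cite{CFS,CS,DT} follow the scheme of
\cite{ABS}, which requires a bound on the gradient at an iterate in terms of
the length of an adjacent step. For this, the metric must be comparable at
the two ends of the step, uniformly up to the boundary, where it blows up.
In \cite{DT}, the displacement is decomposed into conformal circuits of
\(A\) to bound the multipliers. That bound is then converted into a comparison
of metrics by means of the curvature condition
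\begin{equation}\label{eq:kappa}
 \kappa:=\max_i\sup_{x\in X^\circ}\frac{\abs{h_i'''(x_i)}}{h_i''(x_i)^2}<\infty.
\end{equation}
None of this is needed for the flow, so it is natural to ask:

\begin{quote}\itshape
Do the iterates lie on a curve to which the argument for the flow applies?
\end{quote}

They do. To see why, suppose for the moment that \(f\) is \(C^2\) and there are no
equality constraints. Given \(x^+=T_\alpha(x)\), let \(y(t)\) be the point
\emph{from which} a step of size \(\alpha-t\) lands on \(x^+\):
\[
 \nabla\phi(y(t))-(\alpha-t)\nabla f(y(t))=\nabla\phi(x^+),
 \qquad 0\leq t\leq\alpha.
\]
This curve runs from \(x\) to \(x^+\), and differentiation gives
\[
 \bigl(\nabla^2\phi(y)-(\alpha-t)\nabla^2f(y)\bigr)\dot y=-\nabla f(y).
\]
If \(f\) is \(L\)-smooth relative to \(\phi\), the matrix on the left lies between
\((1-\alpha L)\nabla^2\phi(y)\) and \((1+\alpha L)\nabla^2\phi(y)\). So, for
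\(\alpha L<1\), the curve is an exact gradient trajectory of \(f\) in a metric
uniformly equivalent to the Hessian metric. The two metrics are compared at
the same point, and the distance to the boundary plays no role.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A short proof.}
Proposition~\ref{prop:curve} proves the version of this observation needed for
\(C^1\) objectives and linear constraints. It replaces the one-step estimates
and the discrete KL lemma of \cite[Section~4.2]{DT}. Apart from textbook facts,
the only result we import is the KL inequality for definable functions.

\item \textbf{Fewer hypotheses.}
Theorem~\ref{thm:main} has every conclusion of \cite[Theorem~4.1]{DT}, but it
assumes neither \eqref{eq:kappa} nor third derivatives.
Section~\ref{sec:applications} gives a kernel with \(\kappa=\infty\) to which it
applies.
\end{enumerate}

\noindent\textbf{Related work.}
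The theorem, the extension condition, and the use of the KL inequality in the
variable \(S(x)\) are taken from \cite{DT}. Independently, Chen and So \cite{CS}
treated the Shannon entropy, and Chen, Fan, and So \cite{CFS} used the same map
\(S\) for kernels with \(1/h_i''\) globally subanalytic. The latter work also
covers composite objectives, which we do not consider. A third-derivative
condition likewise appears in the recent stationarity analysis of Elshiaty
and Petra \cite{EP}, who join consecutive iterates by dual geodesics.

Our curve combines two known ideas. Ahookhosh, Themelis, and Patrinos
\cite{ATP} observed that a mirror step is a Bregman proximal point step for
the kernel \(\phi-\alpha f\). The curve \(y(t)\) is De Giorgi's variational
interpolation \cite[Chapter~3]{AGS} of that proximal step. The passage from an
angle condition to finite length goes back to \L{}ojasiewicz; see
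\cite{AMA,Kurdyka}. It is also known that a convergent mirror descent sequence
has a KKT limit (\cite[Proposition~5.3]{DT25}, \cite[Proposition~2]{CS}). We
include a brief proof by averaging, the device used for the flow in
\cite[Appendix~B]{DT}. What we add is the observation that the interpolation
makes all boundary estimates unnecessary.

\paragraph{Notation.}
For \(x\in C\), put \(\norm{v}_x^2:=\ip{\nabla^2\phi(x)v}{v}\). Norms without a
subscript are Euclidean. For \(x\in X^\circ\), the Riemannian gradient \(g(x)\) is
the unique vector in \(\ker A\) with
\(\ip{\nabla^2\phi(x)g(x)}{v}=\ip{\nabla f(x)}{v}\) for all \(v\in\ker A\). In
particular,
\begin{equation}\label{eq:g}
 \nabla^2\phi(x)g(x)\in\nabla f(x)+\range(A^\transpose),
 \qquad \ip{\nabla f(x)}{g(x)}=\norm{g(x)}_x^2.
\end{equation}

Section~\ref{sec:preliminaries} recalls standard facts,
Section~\ref{sec:curve} constructs the curve, and Section~\ref{sec:main} proves
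the theorem. Examples follow in Section~\ref{sec:applications}.

\section{Preliminaries}\label{sec:preliminaries}

Let \(E:\R^n\to(-\infty,+\infty]\) be finite at \(z\). A vector \(v\) is a
Fr\'echet subgradient, written \(v\in\widehat\partial E(z)\), if
\(E(z')\geq E(z)+\ip{v}{z'-z}+o(\norm{z'-z})\). The limiting subdifferential
\(\partial E(z)\) consists of the limits of vectors
\(v_j\in\widehat\partial E(z_j)\) with \(z_j\to z\) and \(E(z_j)\to E(z)\).
``Definable'' always refers to one o-minimal structure on the real field
\cite{BDLS}.

\begin{theorem}[KL inequality {\cite[Theorem~14]{BDLS}}]\label{thm:KL}
Let \(E\) be lower semicontinuous and definable with bounded domain, and let
\(a\in\R\). There are \(\eta>0\) and a continuous increasing function
\(\vartheta:[0,\eta)\to[0,\infty)\), of class \(C^1\) on \((0,\eta)\) and with
\(\vartheta(0)=0\), such that
\[
 \vartheta'(E(z)-a)\norm{v}\geq1
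 \qquad\text{whenever }0<E(z)-a<\eta\text{ and }v\in\partial E(z).
\]
\end{theorem}

The cited theorem, applied to \(E-a\), covers all Clarke subgradients and has a
positive continuous function of \(\norm z\) in place of \(\eta\). On a bounded
domain that function has a positive lower bound.

\begin{definition}[Relative smoothness, as in {\cite[Definition~2.4]{DT}}]
The function \(f\) is \(L\)-smooth relative to \(\phi\) on \(X^\circ\), where
\(L\geq0\), if
\begin{equation}\label{eq:smooth}
 \abs{f(w)-f(u)-\ip{\nabla f(u)}{w-u}}\leq LD_\phi(w,u)
 \qquad(u,w\in X^\circ).
\end{equation}
\end{definition}

The proof in \cite{DT} uses only the upper bound in this two-sided hypothesis.
Ours uses both bounds. We also need the standard fact that a Legendre kernel
keeps minimizers off the boundary.

\begin{lemma}\label{lem:interior}
Let \(X\) be compact and let \(q\) be \(C^1\) near \(X\). Then \(\phi+q\) attains its
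minimum over \(X\). Every minimizer \(u\) lies in \(X^\circ\) and satisfies
\(\nabla\phi(u)+\nabla q(u)\in\range(A^\transpose)\).
\end{lemma}

\begin{proof}
A minimizer \(u\in\dom\phi\) exists by lower semicontinuity. Suppose
\(u\notin C\), and take \(w\in X^\circ\). As \(s\downarrow0\), the derivative of
\(s\mapsto\phi(u+s(w-u))\) tends to \(-\infty\) \cite[Lemma~26.2]{Rockafellar},
while that of \(s\mapsto q(u+s(w-u))\) stays bounded. This contradicts
minimality. Hence \(u\in X^\circ\), and the gradient of \(\phi+q\) at \(u\) is
orthogonal to \(\ker A\).
\end{proof}

By this lemma and strict convexity, when \(X\) is compact the step
\(x^+=T_\alpha(x)\) is well defined, lies in \(X^\circ\), and satisfies
\begin{equation}\label{eq:step}
 \nabla\phi(x^+)-\nabla\phi(x)+\alpha\nabla f(x)\in\range(A^\transpose).
\end{equation}

\section{Variational interpolation of a mirror step}\label{sec:curve}

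Since \(f\) is only \(C^1\), we define the curve of the introduction by
minimization and estimate it by comparison with test points.

\begin{proposition}\label{prop:curve}
Let \(X\) be compact, assume \eqref{eq:smooth}, and let \(\alpha>0\) and
\(0<c\leq1-\alpha L\). For every \(x\in X^\circ\) there is a Lipschitz curve
\(y:[0,\alpha]\to X^\circ\) from \(x\) to \(x^+:=T_\alpha(x)\) such that, for almost
every \(t\),
\begin{equation}\label{eq:dissipation}
 -\frac{\dd}{\dd t}f(y(t))
 \geq\frac c2\norm{\dot y(t)}_{y(t)}^2+\frac14\norm{g(y(t))}_{y(t)}^2.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Construction.}
For \(t\in[0,\alpha]\), Lemma~\ref{lem:interior} provides a minimizer
\(y(t)\in X^\circ\) over \(X\) of
\[
 G_t:=D_\phi(\cdot,x^+)-(\alpha-t)f.
\]
Let \(u\in X^\circ\) be any point with \(\nabla G_t(u)\in\range(A^\transpose)\),
for instance \(y(t)\). For \(w\in X^\circ\) we have \(\ip{\nabla G_t(u)}{w-u}=0\), so
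\[
 G_t(w)-G_t(u)=D_\phi(w,u)-(\alpha-t)\bigl(f(w)-f(u)-\ip{\nabla f(u)}{w-u}\bigr).
\]
By \eqref{eq:smooth},
\begin{equation}\label{eq:sandwich}
 cD_\phi(w,u)\leq G_t(w)-G_t(u)\leq2D_\phi(w,u).
\end{equation}
The left inequality with \(w=y(t)\) forces \(u=y(t)\). Hence \(y(0)=x\) by
\eqref{eq:step}, and \(y(\alpha)=x^+\) because \(\nabla G_\alpha(x^+)=0\).

For \(s,t\in[0,\alpha]\) and \(w\in X^\circ\), substitute \(G_s=G_t+(s-t)f\) into
\(G_s(y(s))\leq G_s(w)\) and apply \eqref{eq:sandwich} with \(u=y(t)\) on both
sides. This gives
\begin{equation}\label{eq:compare}
 cD_\phi(y(s),y(t))+(s-t)\bigl(f(y(s))-f(w)\bigr)\leq2D_\phi(w,y(t)).
\end{equation}
Two choices of \(w\) finish the proof.

\medskip
\noindent\emph{Regularity.}
Take \(w=y(t)\). With \(M:=\max_X\norm{\nabla f}\), we obtain
\[
 cD_\phi(y(s),y(t))\leq M\abs{s-t}\norm{y(s)-y(t)}.
\]
The right side tends to zero as \(s\to t\). The convex function
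\(D_\phi(\cdot,y(t))\) vanishes at \(y(t)\) and has a positive minimum on each small
sphere around it, so \(y(s)\to y(t)\). Thus \(y\) is continuous, and the convex hull
of its image is a compact subset of \(C\). On that set
\(D_\phi(w,u)\geq\mu\norm{w-u}^2\) for some \(\mu>0\), so the same display shows
that \(y\) is Lipschitz.

\medskip
\noindent\emph{Dissipation.}
Let \(y\) be differentiable at \(t\in(0,\alpha)\), and put \(u=y(t)\). For small
\(\varepsilon>0\), take \(s=t+\varepsilon\) and
\(w=u-\frac\varepsilon2g(u)\in X^\circ\) in \eqref{eq:compare}. Divide by
\(\varepsilon^2\) and let \(\varepsilon\downarrow0\). Since
\(D_\phi(u+v,u)=\frac12\norm v_u^2+o(\norm v^2)\), the limit is
\[
 \frac c2\norm{\dot y(t)}_u^2+\ip{\nabla f(u)}{\dot y(t)+\tfrac12g(u)}
 \leq\frac14\norm{g(u)}_u^2.
\]
By \eqref{eq:g}, this is \eqref{eq:dissipation}.
\end{proof}

The Lipschitz constant may depend on the step. This is harmless, because it
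serves only to justify integrating derivatives along the curve.

\section{Finite length and KKT convergence}\label{sec:main}

\subsection{Main results}

Let \(S_i\) be an antiderivative of \(\sqrt{h_i''}\) on \(I_i\), and put
\(S(x):=(S_i(x_i))_{i=1}^n\). This is a \(C^1\) diffeomorphism of \(C\) onto an open
set, and its Jacobian satisfies
\begin{equation}\label{eq:isometry}
 DS(x)=\nabla^2\phi(x)^{1/2},\qquad \norm{DS(x)v}=\norm v_x.
\end{equation}

\begin{definition}[Definable boundary extension {\cite[Definition~3.1]{DT}}]
\label{def:extension}
The map \(S\) admits a definable boundary extension if \(\cN:=\cl S(X^\circ)\) is
compact and definable, and some continuous definable map \(P:\cN\to X\) agrees
with \(S^{-1}\) on \(S(X^\circ)\). The reparameterized objective is then
\(E:=f\circ P\) on \(\cN\), and \(E:=+\infty\) elsewhere.
\end{definition}

\begin{theorem}[Finite length and KKT convergence]\label{thm:main}
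Let the Legendre kernels \(h_i\) be \(C^2\) with \(h_i''>0\), and let \(S\) admit a
definable boundary extension. Suppose that \(f\) is \(C^1\) near \(X\), satisfies
\eqref{eq:smooth}, and has definable restriction to \(X\). Let
\(x_0\in X^\circ\), and let the stepsizes satisfy
\[
 0<\alpha_k\leq\bar\alpha<\infty,\qquad \bar\alpha L<1,\qquad
 \sum_{k=0}^\infty\alpha_k=\infty.
\]
Then the iterates \eqref{eq:md} are well defined in \(X^\circ\), and
\[
 \sum_{k=0}^\infty\norm{S(x_{k+1})-S(x_k)}<\infty.
\]
The limit \(z_\star\in\cN\) of \(S(x_k)\) satisfies \(0\in\partial E(z_\star)\). The
iterates converge to \(x_\star:=P(z_\star)\), which is a KKT point of
\eqref{eq:problem}, and the values \(f(x_k)\) are nonincreasing with limit
\(f(x_\star)\).
\end{theorem}

Write \(t_k:=\sum_{j<k}\alpha_j\). The rates of \cite[Corollary~4.2]{DT} also hold
without \eqref{eq:kappa}, as shown in Appendix~\ref{app:rates}.

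\begin{corollary}[Rates]\label{cor:rates}
In Theorem~\ref{thm:main}, suppose that for some \(\beta>0\) and
\(\theta\in[0,1)\) we have
\(\dist(0,\partial E(z))\geq\beta(E(z)-E(z_\star))^\theta\) at all \(z\in\cN\) near
\(z_\star\) with \(E(z)>E(z_\star)\). Put \(r_k:=f(x_k)-f(x_\star)\). Then
\(\norm{S(x_k)-z_\star}=O(r_k^{1-\theta})\), and
\begin{enumerate}[label=(\roman*)]
\item \(x_k=x_\star\) for all large \(k\) if \(\theta<1/2\);
\item \(r_k=O(e^{-\beta^2t_k/4})\) if \(\theta=1/2\);
\item \(r_k=O(t_k^{-1/(2\theta-1)})\) if \(\theta>1/2\).
\end{enumerate}
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The compact set \(P(\cN)\subseteq X\) contains \(X^\circ\), so it equals \(X\). Hence
\(X\) is compact and the iterates are well defined. The function \(E\) is
definable and continuous on its compact domain, so it is lower semicontinuous
and Theorem~\ref{thm:KL} applies to it.

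\medskip
\noindent\textbf{A subgradient of \(E\).}
We first check that
\begin{equation}\label{eq:subgradient}
 DS(x)g(x)\in\widehat\partial E(S(x))\qquad(x\in X^\circ).
\end{equation}
By \eqref{eq:g}, \(\nabla^2\phi(x)g(x)=\nabla f(x)+A^\transpose\lambda\) for some
\(\lambda\). By continuity, \(P=S^{-1}\) on \(\cN\cap S(C)\). So near \(S(x)\) the
\(C^1\) function \(z\mapsto f(S^{-1}(z))+\ip{\lambda}{AS^{-1}(z)-b}\) equals \(E\) on
\(\cN\) and is below \(E=+\infty\) off \(\cN\). Its gradient at \(S(x)\) is therefore a
Fr\'echet subgradient of \(E\). By \eqref{eq:isometry}, that gradient is
\(DS(x)g(x)\).

\medskip
\noindent\textbf{Finite length.}
Apply Proposition~\ref{prop:curve} to each step, with \(c:=1-\bar\alpha L\).
Since \(t_k\to\infty\), the pieces form a locally Lipschitz curve
\(x:[0,\infty)\to X^\circ\) with \(x(t_k)=x_k\). By \eqref{eq:dissipation},
\(f(x(t))\) is nonincreasing, and it has a finite limit \(a\) because \(X\) is
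compact. Put
\[
 z(t):=S(x(t)),\qquad r(t):=E(z(t))-a=f(x(t))-a,\qquad
 v(t):=DS(x(t))g(x(t)).
\]
Then \(v(t)\in\widehat\partial E(z(t))\) by \eqref{eq:subgradient}. By
\eqref{eq:dissipation} and \eqref{eq:isometry}, almost everywhere,
\begin{equation}\label{eq:energy}
 -\dot r\geq\frac c2\norm{\dot z}^2+\frac14\norm v^2
 \geq\sqrt{c/2}\,\norm v\norm{\dot z}.
\end{equation}
If \(r\) vanishes at some time, then \eqref{eq:energy} shows that \(z\) is constant
from then on. Otherwise, take \(\eta\) and \(\vartheta\) from
Theorem~\ref{thm:KL}, and take \(T\) with \(r(T)<\eta\). On \([T,\infty)\) the function
\(\vartheta\circ r\) is locally Lipschitz, and almost everywhere
\[
 -\frac{\dd}{\dd t}\vartheta(r)
 \geq\sqrt{c/2}\;\vartheta'(r)\norm v\norm{\dot z}
 \geq\sqrt{c/2}\,\norm{\dot z}.
\]
Therefore
\begin{equation}\label{eq:tail}
 \int_T^\infty\norm{\dot z}\dd t\leq\sqrt{2/c}\;\vartheta(r(T)).
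\end{equation}
In both cases,
\(\sum_k\norm{S(x_{k+1})-S(x_k)}\leq\int_0^\infty\norm{\dot z}\dd t<\infty\).
Hence \(z(t)\) converges to some \(z_\star\in\cN\). By continuity,
\(x_k\to x_\star=P(z_\star)\) and \(a=f(x_\star)=E(z_\star)\).

Since \(r\geq0\), \eqref{eq:energy} also forces \(v(s_j)\to0\) along some sequence
\(s_j\to\infty\). The definition of the limiting subdifferential now gives
\(0\in\partial E(z_\star)\).

\medskip
\noindent\textbf{The KKT condition.}
Fix \(w\in X^\circ\). Sum \eqref{eq:step} over the first \(k\) steps and pair the
result with \(w-x_k\in\ker A\). Using the monotonicity of \(\nabla\phi\), we get
\[
 \Bigl\langle\sum_{j<k}\alpha_j\nabla f(x_j),\,w-x_k\Bigr\rangle
 =\ip{\nabla\phi(x_0)-\nabla\phi(x_k)}{w-x_k}
 \geq\ip{\nabla\phi(x_0)-\nabla\phi(w)}{w-x_k}.
\]
The last expression is bounded in \(k\). Divide by \(t_k\to\infty\). Because
\(x_j\to x_\star\), the averages \(t_k^{-1}\sum_{j<k}\alpha_j\nabla f(x_j)\) tend to
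\(\nabla f(x_\star)\), and \eqref{eq:KKT} follows. \qed

\section{Applications}\label{sec:applications}

Suppose that \(X\) is compact and each \(S_i\) extends to a continuous definable
function on \(\overline{I_i}\). Then \(S\) extends to a definable homeomorphism of
\(X\) onto \(\cN\), so Definition~\ref{def:extension} is satisfied. As in
\cite[Section~5]{DT}, this covers the Shannon entropy, the Fermi--Dirac entropy,
and the power kernels. For these, \(S_i(t)\) is respectively \(2\sqrt t\),
\(2\arcsin\sqrt t\), and \(t^{1-p/2}/(1-p/2)\) with \(1<p<2\).

For an example that violates \eqref{eq:kappa}, let \(X\) be the probability
simplex with \(n\geq2\), let \(C=(0,1)^n\), and let every \(h_i\) be
\[
 h(t):=-\int_0^t\log\log(1/u)\dd u\quad(0\leq t\leq1),
 \qquad h''(t)=\frac1{t\log(1/t)}.
\]
This is a Legendre kernel on \((0,1)\), since \(h'\) tends to \(-\infty\) at \(0\) and
to \(+\infty\) at \(1\). The quotient \(\abs{h'''}/(h'')^2=\abs{\log(1/t)-1}\) is
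unbounded, so \(\kappa=\infty\). The substitution \(u=e^{-s^2}\) gives
\[
 S_i(t)=\int_0^t\sqrt{h''(u)}\dd u
 =2\int_{\sqrt{\log(1/t)}}^\infty e^{-s^2/2}\dd s.
\]
This function is continuous on \([0,1]\). It is definable in the Pfaffian closure
of the real field, an o-minimal structure that contains the exponential and
the error function \cite{Speissegger}. Since \(h''\geq e\), every polynomial
satisfies \eqref{eq:smooth} for some \(L\). Theorem~\ref{thm:main} therefore
applies to this kernel with any polynomial objective.

\section{Conclusion}

Under relative smoothness, the iterates of mirror descent lie on a curve that
dissipates the objective as the mirror flow does, up to constants. Their
convergence to a KKT point then follows from the continuous-time KL argument,
with no condition on the third derivative of the kernel.
Proposition~\ref{prop:curve} does not use separability. For a nonseparable
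\(C^2\) kernel with positive definite Hessian, the remaining task is to establish
a KL inequality in the Hessian metric up to the boundary.

\appendix

\section{Proof of Corollary~\ref{cor:rates}}\label{app:rates}

We use the notation of Section~\ref{sec:proof}, so \(r_k=r(t_k)\). If \(r\) vanishes
at a finite time, the curve is eventually constant and all claims hold.
Otherwise \(\norm v\geq\beta r^\theta\) for large \(t\). The derivation of
\eqref{eq:tail} then applies with
\(\vartheta(s)=s^{1-\theta}/(\beta(1-\theta))\), and gives
\(\norm{z(t)-z_\star}=O(r(t)^{1-\theta})\). Moreover, \eqref{eq:energy} gives
\(-r^{-2\theta}\dot r\geq\beta^2/4\) for almost all large \(t\). Integration
contradicts \(r>0\) if \(\theta<1/2\), and yields (ii) and (iii) in the other cases.
\qed

\end{document}
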